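# DISCLOSURE DEFEATS CENSORING: POLYNOMIAL-SAMPLE MAXIMIN CERTIFICATION IN RESETTABLE ONE-SIDED GAMES WITH A BEST-RESPONDING OPPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender that rehearses against an informed attacker learns only what the attacker's best responses let through. For a finite library of games and a finite pool of tests, it is known when such rehearsals can certify an ε-maximin policy at all. We ask when they can do so in polynomially many episodes, with no library, in finite-horizon zero-sum games where only the attacker sees the state. The answer depends on whether the defender keeps its coin flips secret.

Suppose the game can be reset to any of its $S$ states and the attacker best-responds up to an inverse-polynomial slack. If the defender shows the attacker one random signal with $S+1$ values per episode, every such game can be certified from total payoffs alone. The number of episodes is $\tilde O(\varepsilon^{-2})$ times a polynomial in the horizon and the numbers of states, actions and observations. No observability or separation condition is needed. If signals have only $L$ values and the attacker's actions are not logged, $2^{\Omega(S/L)}$ episodes can be necessary at inverse-polynomial accuracy, even with resets, logged states and exact best responses. We also determine which combinations of resets, disclosure, state logs and action logs allow polynomial certification against attackers with inverse-polynomial slack. All bounds concern episodes, not computation.

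## 1 INTRODUCTION

A defender who wants to know whether a controller is safe can publish it and let an informed attacker try to break it. The attacker will expose the controller's weaknesses, but it has no reason to reveal that a better controller exists. When several attacks are equally good, it can choose the one that says least about the game.

Anonymous (2026) formalized this censoring. For finite models, queries and transcripts, they showed that certification is possible exactly when no group of models with conflicting optimal policies shares a transcript law at every query. Two questions remain before this can be used in a sequential game. First, the certificate presumes a correct library: with a wrong one, 92% of their runs certified a policy that missed the tolerance. Second, their episode bound grows with the query pool and an inverse separation, and neither is controlled by the size of the game. No-regret learning avoids the library but pays for every defender history, and there are exponentially many.

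We answer both questions for tabular one-sided partially observable stochastic games. The deciding factor is a protocol detail that looks harmless: the defender announces its mixed policy but hides the random seed. In a zero-sum game, revealing the seed can never improve the defender's guarantee. It can nevertheless reduce the cost of learning from exponential to polynomial.

The reason is that secret mixing covers up weaknesses. An attacker who faces few weaknesses has many ties, and can use them to hide. A lottery whose outcome will be disclosed one step later exposes the weaknesses of all its components at once, and the attacker must act before it learns which one is real.

We prove three main results.

**(i)** With resets and one disclosed signal per episode, every one-sided game can be certified against a near-best-responding attacker from polynomially many payoff observations (Theorem 4.1). The proof rests on a one-sided concentration lemma for random polyhedral functions (Lemma 5.2).

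**(ii)** With a secret seed and unlogged attacker actions, an exact best responder can force exponentially many episodes, on a library with no common-law obstruction. The number of signal values in (i) is optimal up to a logarithmic factor (Theorem 4.2).

**(iii)** We classify the sixteen protocols built from resets, disclosure and two kinds of audit, for attackers with inverse-polynomial slack (Theorem 4.3).

## 2 RELATED WORK

Horák et al. (2023) solve one-sided games with a known model, and we use their policy-evaluation recursion. The diagnostic protocol and the view of tie-breaking as censoring are due to Anonymous (2026).

Three lines of work on unknown games are closest.

- Bandit algorithms for extensive-form games need no model, but scale with the number of information sets (Kozuno et al., 2021; Bai et al., 2022). Here that number is exponential in the horizon.
- Learning with hidden opponent actions is polynomial when the learner sees the state (Tian et al., 2021; Appel & Kosoy, 2025; Liu et al., 2026).
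- In weakly revealing partially observable games, Liu et al. (2022) obtain sublinear maximin regret when the opponent's observations and actions are replayed after each episode. Without replay they prove an exponential lower bound. Arora (2026) studies policy regret in related models.

To our knowledge, no earlier polynomial bound covers all games in which both the states and the opponent's actions stay hidden. General complexity measures for set-valued models (Appel & Kosoy, 2025; Chen & Rakhlin, 2025) leave the task of bounding them for this class.

For a single agent, hindsight state information (Lee et al., 2023) and conditional samples (Mahajan et al., 2023) can replace observability assumptions. Signaling in security games has been studied as a way to raise general-sum payoffs (Xu et al., 2015). We use it only to gather information. Estimation from support functions (Guntuboyina, 2012) controls an average error, whereas we need a uniform one-sided error.

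Several tools are borrowed. The outer loop is a halving algorithm as in query learning (Hegedűs, 1995). Maximum-volume bases follow Awerbuch & Kleinberg (2008), and the last step of Lemma 5.2 is a compression argument (Littlestone & Warmuth, 1986). Two cases of Theorem 4.3 are standard: optimism with full logs (Brafman & Tennenholtz, 2002; Jaksch et al., 2010) and the combination lock (Krishnamurthy et al., 2016).

## 3 PROBLEM SETTING

**Game family and objective.** A *one-sided game* has horizon $H$ and a fixed initial state $s_1$. Each step has at most $S$ states, $A$ defender actions, $B$ attacker actions and $O$ observations. These sets may depend on the step. They form the *shape* of the game, which the learner knows.

At step $h$ the players act simultaneously. The defender earns $r_h(s,a,b)\ge0$, and the observation and next state are drawn from $P_h(o,s'\mid s,a,b)$. We normalize $\sum_h\max r_h\le1$. During play the defender sees only its own actions and observations. The attacker knows the game, sees the whole past including the current state, and minimizes total reward.

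A policy from step $h$ is a pair $x=(p,(x^{a,o}))$ of an action law and policies from step $h+1$. By Kuhn's theorem this includes secret mixtures of policies. Its *security level* $g(h,s,x)$ is its expected payoff from state $s$ against a best response. Put
$$g(x)=g(1,s_1,x),\qquad v^\star=\max_xg(x),\qquad \mathrm{Gap}(x)=v^\star-g(x).$$
A policy is *ε-maximin* if its gap is at most ε. An index θ specifies the game.

Let $d=A(1+OS)$. For vectors $\alpha^{a,o}\in\mathbb R^S$ define, in $\mathbb R^d$,
$$U(p,\alpha)=\big(p(a),\ p(a)\alpha^{a,o}(s')\big),\qquad k_{h,s,b}=\big(r_h(s,a,b),\ P_h(o,s'\mid s,a,b)\big),$$
and set $\sigma_{h,s}(u)=\min_b\langle k_{h,s,b},u\rangle$. Dynamic programming for the attacker gives
$$g(h,s,x)=\sigma_{h,s}\big(U(p,\alpha)\big),\qquad \alpha^{a,o}=g(h+1,\cdot,x^{a,o}),\tag{3.1}$$
with $g(H+1,\cdot,\cdot)=0$. Since $P_h$ is a probability kernel,
$$\alpha\le\alpha'+c\ \text{ entrywise}\quad\Longrightarrow\quad\sigma_{h,s}(U(p,\alpha))\le\sigma_{h,s}(U(p,\alpha'))+c.\tag{3.2}$$
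The same holds for each form $\langle k_{h,s,b},\cdot\rangle$.

**Diagnostic episodes.** In each episode the learner announces how the defender will play. The attacker is *κ-myopic* if, given all earlier episodes and the announcement, its response has expected payoff within κ of the minimum. Its choice is otherwise arbitrary and may depend on the history. Exact best responders have $\kappa=0$.

The baseline log contains the defender's actions and observations and the stage rewards. A protocol may add four features.

- **Resets.** An episode may start at any chosen step and state.
- **Disclosure.** After each step the defender may draw a signal from an announced, history-dependent law, show it to the attacker, and condition later play on it. Signals with $L=1$ value give the secret-seed protocol.
- **State audit.** The states are logged after the episode.
- **Action audit.** The attacker's actions are logged after the episode.

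The returned policy must be an ordinary policy, using none of these features.

**Queries.** A *lottery* λ is a law on at most $S+1$ policies from a given step. To run it, the learner draws a policy and announces it. Its value is $g(h,s,\lambda)=\sum_x\lambda(x)g(h,s,x)$.

A *probe* $\chi=(p,(\lambda^{a,o}))$ plays $a\sim p$ and observes $o$. It then draws its continuation from the lottery $\lambda^{a,o}$ and discloses the draw. Its value $g(h,s,\chi)$ is given by (3.1) with $\alpha^{a,o}=g(h+1,\cdot,\lambda^{a,o})$.

A *query* $q$ is a triple $(h,s,\lambda)$ or $(h,s,\chi)$. An ordinary policy is a special case of both.

**Running example: exposed targets.** At the last step the defender names a target $a\in J$ with law $y$. In state $j\in J$ the attacker chooses between the payoffs $\mathbf 1\{a\ne j\}$ and $1-t$, where $1/|J|\le t<1$. The security level is $1-t-(y_j-t)_+$. Call $j$ *exposed* if this is below $1-t$.

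Every policy exposes fewer than $1/t$ targets, and the secret uniform mixture exposes none. One step earlier, the attacker is therefore indifferent to how it spreads the state over the other targets. The disclosed uniform lottery exposes every target.

## 4 CERTIFICATION AND LEARNABILITY

Proofs are in Appendices A–D.

### 4.1 Polynomial certification from payoffs

For $\varepsilon,\delta\in(0,1)$ put
$$K=d+1,\qquad\Lambda=\log_2(10BK),\qquad\xi=\frac{\varepsilon}{140HK\Lambda},\qquad\gamma=\frac1{200HSBK^2}.\tag{4.1}$$
The notation $\tilde O$ hides factors polylogarithmic in $H,S,A,B,O,1/\varepsilon,1/\delta$ and $1+\ln M$.

**Theorem 4.1 (Certification with one disclosure).** *Let the attacker be κ-myopic with $\kappa\le\xi/4$. Algorithm 1 uses resets, discloses at most one signal with $S+1$ values per episode, and records only total payoffs. In each of the following cases it returns an ε-maximin policy with probability at least $1-\delta$.*

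*(a) It is given a library of $M$ games of the right shape, one of which matches the true value of every query within $\xi/2$. It then runs at most*
$$\tilde O\big(H^3SBK^4(1+\ln M)/\varepsilon^2\big)\ \text{ episodes.}$$

*(b) The true game is an arbitrary one-sided game, and the algorithm is given a grid that depends only on the shape and ε. It then runs at most*
$$\tilde O\big(H^4S^7A^5O^5B^2/\varepsilon^2\big)\ \text{ episodes.}$$

In part (b) there is no library whose adequacy must be checked. The learner never sees a state transition or an attacker action, and ties may be broken adversarially. The rate $\varepsilon^{-2}$ is already necessary for two-armed bandits.

### 4.2 Exponential cost of a secret seed

**Theorem 4.2 (Censoring by ties).** *For all integers $L\ge1$ and $m\ge4$ there is a finite library of one-sided games with*
$$H=m+3,\qquad S=8Lm+1,\qquad A=4Lm,\qquad B=4Lm^2,\qquad O=1$$
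*and the following property at $\varepsilon=1/(128L^2m^3)$. Consider a learner that knows the library and has resets, state audit and $L$-valued disclosure at every step, but no action audit. Suppose that, for every game in the library and every exact best responder, it returns an ε-maximin policy within $N$ episodes with probability at least $2/3$. Then*
$$N\ge2^{m-1}=2^{(S-1)/(8L)-1}.$$
*Moreover, any two games in the library differ by $2\varepsilon$ in the security level of some ordinary policy.*

The last sentence shows that no two models share a transcript law at every query. The library is thus certifiable by the criterion of Anonymous (2026), yet at $L=1$ the cost is exponential. Theorem 4.1 certifies the same library in polynomially many episodes while logging less. The lower bound remains superpolynomial whenever $L=o(S/\log S)$, and $L=S+1$ suffices.

### 4.3 A matched characterization of protocols

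Call a set of features *efficient* if there is a polynomial $N=N(H,S,A,B,O,1/\varepsilon)$ with the following property. For every shape and ε, some learner with those features runs at most $N$ episodes and returns an ε-maximin policy with probability at least $2/3$. This must hold in every game of that shape and against every $(1/N)$-myopic attacker.

**Theorem 4.3 (Efficient protocols).** *A set of features is efficient if and only if it contains at least one of these pairs:*

1. *resets and disclosure;*
2. *resets and action audit;*
3. *state audit and action audit.*

With resets, showing the attacker the defender's coin can replace seeing the attacker's move. Without resets it cannot. That last lower bound uses an exponentially small positive slack, and we do not settle the corresponding case for exact best responders.

### 4.4 Limits that no protocol removes

**Proposition 4.4.** *Allow all four features and assume exact best responses. The following bounds hold for success probability $2/3$.*

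*(a) For $m\ge7$ there is a library with $M=B=2^m$ and $H,S,A,O\le2m+1$ on which finding a $1/(4m)$-maximin policy takes at least $B/2$ episodes.*

*(b) For $m\ge15$ there is a library with $H=A=B=2$, $S=3$ and $O=m$ on which estimating $g(x)$ within $1/10$ for all $x$ simultaneously takes at least $e^{m/8}/2$ episodes.*

By (a), the linear dependence on $B$ in Theorem 4.1(a) is tight up to polylogarithmic factors. By (b), Theorem 4.1 cannot be proved by first learning the game. On this class of games, identification is exponentially harder than certification.

## 5 ALGORITHM AND ACQUISITION

A query $q$ *splits* a finite set $V$ of games if, for every real $y$, more than $\gamma|V|$ of them have $|g_\theta(q)-y|>\xi$. A policy *serves* θ if its gap in θ is at most $\varepsilon/2$. To *measure* a query is to run it $n_0$ times and average the payoffs, where
$$T=\lfloor\gamma^{-1}\ln M\rfloor+1,\qquad n_0=\lceil8\xi^{-2}\ln(2T/\delta)\rceil.$$

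**Algorithm 1 (Split or serve).** Input: a library Θ of $M$ games.

1. Set $V\leftarrow\Theta$ and start an empty list of candidates.
2. While $V\neq\varnothing$:
   - If some query $q$ splits $V$, measure it, obtaining $\hat y$. Delete every θ with $|g_\theta(q)-\hat y|>\xi$.
   - Otherwise take a policy $x$ that serves at least half of $V$. Measure $(1,s_1,x)$, add $x$ to the list, and delete the games it serves.
3. Return the candidate with the largest measurement, or report failure if there is none.

The substance of the analysis is that the second branch is always available.

**Proposition 5.1 (Split or serve).** *If no query splits a nonempty finite set $V$ of games of one shape, then some policy serves at least half of $V$.*

The danger is a set of models that nearly all agree on each query, while each has its own hidden good policy. Every test would then remove only a few models. The next lemma rules this out at a single step.

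**Lemma 5.2 (Pointwise concentration gives uniform upper control).** *Let $D\subseteq\mathbb R^d$ be convex, $d\ge1$, and let $f:D\to\mathbb R$ and $\xi,\gamma>0$ be arbitrary. Let σ be a random function with finitely many realizations, each a minimum of at most $B$ affine functions. If*
$$\Pr\{|\sigma(u)-f(u)|>\xi\}\le\gamma\quad\text{for every }u\in D,$$
*then*
$$\Pr\Big\{\exists u\in D:\ \sigma(u)>f(u)+16(d+1)\log_2\!\big(10B(d+1)\big)\,\xi\Big\}\le44B(d+2)\gamma.$$

Having few affine pieces forces many exceptional points onto one nearly flat part of $f$. A concave function that is correct at the vertices and the center of a simplex in that part cannot be much too large near it. Thus $d+2$ tests refute many exceptional models together.

The center of the simplex must be available as a query. Disclosure provides exactly this, because it makes the set of attainable continuation values convex.

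**Scope and limitations.** We do not bound the time needed to find a splitting query, and the exponents in Theorem 4.1 are not optimized. The attacker must see the whole past, so that (3.1) holds.

Myopia can be replaced by a budget. Suppose the excess of the conditional expected payoff over the security level, summed over all episodes, never exceeds a known Σ. The proof then applies unchanged with $n_0$ raised to at least $4\Sigma/\xi$.

## 6 THE HARD INSTANCE

Let $J=[m]\times[4L]$ and $t=1/(2m)$. Identify a word $w\in[4L]^m$ with the set $\{(i,w_i):i\in[m]\}\subset J$. Theorem 4.2 uses one game for each word θ. The defender receives no observations, and a player has a single action wherever none is specified.

1. **Branch (step 1).** A fair coin selects the *attack* or the *check* branch. The check branch also draws a uniform position $i\in[m]$.
2. **Spelling (steps 2 to $m+1$).** The defender plays the letters of a word $w$. In the check branch the state stores the target $(i,w_i)$.
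3. **Hidden move (step $m+2$).** The attacker picks $(i,j')\in[m]\times J$. The check branch is unaffected. In the attack branch, put
$$z=\tfrac1{|J|}\,\delta_{(i,\theta_i)}+\big(1-\tfrac1{|J|}\big)\delta_{j'},$$
where $\delta_j$ is the point mass at $j$. The next state is attack target $j$ with probability $(1-z_j)/|J|$, and a blank state with probability $1/|J|$.
4. **Payoff (step $m+3$).** The defender names $a\in J$. At check target $j$ the attacker chooses between the rewards $\mathbf 1\{a=j\}$ and $1/m$. At attack target $j$ it chooses between $\mathbf 1\{a\ne j\}$ and $1-t$. The blank state pays $1-t$.

The check branch pays the defender for exposing the $m$ targets of its word. The hidden move forces the attacker to withdraw some probability from one target of θ. This costs the attacker something only if all of θ is exposed. Otherwise it has a best response that makes the law of the next state independent of θ.

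## 7 CONCLUSION

Absence of a common-law obstruction makes certification possible, but its cost can still be exponential. With resets and a near-best-responding attacker, one disclosed draw per episode gives polynomial sample complexity in every one-sided game, from payoffs alone and without a library. Three questions remain: the optimal polynomial, the case in which the attacker also has partial information, and disclosure with state audit against exact best responders when resets are unavailable.

## A PROOF OF THE CONCENTRATION LEMMA

We may assume $44B(d+2)\gamma<1$. Put
$$t=B(d+1)\ge2,\qquad m=\lceil\log_2(32t^2)\rceil,\qquad n=2^m,\qquad N=2Bn.$$

**Step 1: replace $f$ by a concave function.** Let $\tilde f(u)$ be the supremum of $\sum_ic_if(u_i)$ over finite convex combinations $\sum_ic_iu_i=u$ in $D$. Then $\tilde f$ is concave and $\tilde f\ge f$.

By Carathéodory's theorem in $\mathbb R^{d+1}$, combinations of $d+2$ points suffice. Since $(d+3)\gamma<1$, some realization of σ is within ξ of $f$ at those points and at $u$. Its concavity gives $\sum_ic_if(u_i)\le f(u)+2\xi$.

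Hence $\varphi=\tilde f-\xi$ is concave and $|\varphi-f|\le\xi$. Put $\eta=2\xi$, and say that σ *agrees* at $u$ if $|\sigma(u)-\varphi(u)|\le\eta$. At any fixed point, agreement fails with probability at most γ.

**Step 2: find a flat pair.** We claim that any list of $2B$ points of $D$ has two entries $u,u'$ with
$$\varphi\big(\tfrac{u+u'}2\big)\le\tfrac12\big(\varphi(u)+\varphi(u')\big)+2\eta.\tag{A.1}$$
For each realization of σ, label each entry by an affine piece attaining the minimum there. At least $B$ of the $B(2B-1)$ pairs share a label. So some fixed pair shares a label with probability at least $1/(2B-1)>3\gamma$.

Some realization therefore gives that pair a common label and also agrees at both points and their midpoint. Its value at the midpoint is at most the average of its values at the two points. This proves (A.1).

**Step 3: find a large flat group.** Take any list $u_1,\dots,u_N$ in $D$. The *defect* of a group of indices is φ at its centroid minus the average of φ over the group.

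Start from singletons. In each round, repeatedly apply (A.1) to the centroids of groups not yet paired, and merge the pair found. Stop when at most $2B-1$ groups remain unpaired, and discard these.

If $N_j$ groups remain after round $j$, then
$$N_{j+1}+2B-1\ge\tfrac12(N_j+2B-1).$$
Since $N_0=2B\cdot2^m$, we get $N_m\ge1$. Each round doubles the group size and raises the largest defect by at most $2\eta$. Thus some group $I$ has size $n$ and defect at most $2m\eta$.

**Step 4: control half the group with $d+2$ tests.** The centroid of $I$ lies in the relative interior of $C=\mathrm{conv}\{u_i:i\in I\}$. So there is an affine function $\ell$ with $\ell\ge\varphi$ on $C$ and equality at the centroid. The nonnegative numbers $(\ell-\varphi)(u_i)$, $i\in I$, average at most $2m\eta$. Hence
$$I'=\{i\in I:(\ell-\varphi)(u_i)\le4m\eta\}$$
has at least $n/2$ elements.

Let $r\le d$ be the affine dimension of $\{u_i:i\in I'\}$. Choose $I_0\subseteq I'$ indexing a simplex $v_0,\dots,v_r$ of maximum $r$-dimensional volume, and let $z$ be its centroid. By maximality and Cramer's rule, every $u=u_i$ with $i\in I'$ can be written as $\sum_jc_jv_j$ with $\sum_jc_j=1$ and $|c_j|\le1$. Therefore
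$$(r+1)z=u+\sum_j(1-c_j)v_j,\qquad1-c_j\ge0,\qquad\sum_j(1-c_j)=r.$$

Suppose σ agrees at $v_0,\dots,v_r$ and $z$. The concave function $\psi=\sigma-\ell$ then has $\psi(z)\le\eta$ and $\psi(v_j)\ge-(4m+1)\eta$. Jensen's inequality gives
$$\psi(u)\le(r+1)\eta+r(4m+1)\eta.$$
Adding $(\ell-\varphi)(u)\le4m\eta$ and $(\varphi-f)(u)\le\xi$, we obtain, for all $i\in I'$,
$$\sigma(u_i)-f(u_i)\le(d+1)(8m+4)\xi\le16(d+1)\log_2(10t)\,\xi.\tag{A.2}$$
The last inequality uses $m<6+2\log_2t$.

**Step 5: compress.** Let $E$ be the event in the lemma, and suppose $\Pr(E)>44B(d+2)\gamma$. For each realization in $E$, fix one point witnessing $E$. Draw $\sigma_1,\dots,\sigma_N$ independently from the law of σ given $E$, and let $u_i$ be the witness of $\sigma_i$.

Apply Steps 3 and 4 to these points. For $i\in I'$, the function $\sigma_i$ violates (A.2) at $u_i$. It must therefore disagree at one of the test points determined by $I_0$. So there is always a nonempty set $I_0$ of at most $d+1$ indices whose test points are failed by at least $n/2-(d+1)\ge n/4$ functions $\sigma_i$ with $i\notin I_0$.

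Now fix $I_0$ and condition on $(\sigma_j)_{j\in I_0}$. This fixes its at most $d+2$ test points. The remaining functions fail independently, each with probability at most
$$\beta=\frac{(d+2)\gamma}{\Pr(E)}<\frac1{44B}.$$
A union bound gives
$$1\le N^{d+1}\binom N{n/4}\beta^{n/4}\le N^{d+1}(8eB\beta)^{n/4}<N^{d+1}2^{-n/4}.$$
But $N<128t^3$, so $(d+1)\log_2N\le t(7+3\log_2t)\le7t^2<n/4$. This is a contradiction. ∎

## B PROOFS OF THE UPPER BOUND

### B.1 Proof of Proposition 5.1

Draw θ uniformly from $V$. Since no query splits $V$, every query $q$ has a consensus value $F(q)$ with
$$\Pr\{|g_\theta(q)-F(q)|>\xi\}\le\gamma.$$
Say that θ *agrees* on $q$ if $|g_\theta(q)-F(q)|\le\xi$. Set $F=0$ at step $H+1$.

**Step 1: lotteries.** For a lottery λ from step $h+1$, put $\bar F(\lambda)=\sum_x\lambda(x)F(h+1,\cdot,x)\in\mathbb R^S$. For each $s'$, since $(S+2)\gamma<1$, some model agrees on $(h+1,s',\lambda)$ and on all its atoms. Hence
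$$|F(h+1,s',\lambda)-\bar F(\lambda)(s')|\le2\xi.\tag{B.1}$$

**Step 2: a single state.** Fix $(h,s)$ and write $\sigma^\theta=\sigma^\theta_{h,s}$. For a probe $\chi=(p,(\lambda^{a,o}))$ define
$$u(\chi)=U\big(p,(\bar F(\lambda^{a,o}))\big).$$
Suppose θ agrees on $(h,s,\chi)$ and on the at most $AOS$ queries $(h+1,s',\lambda^{a,o})$. Then (3.1), (3.2) and (B.1) give
$$|\sigma^\theta(u(\chi))-F(h,s,\chi)|\le4\xi.\tag{B.2}$$
So (B.2) fails with probability at most $d\gamma$.

By Carathéodory's theorem, $\bar F(\lambda)$ ranges over the whole convex set $\Gamma=\mathrm{conv}\{F(h+1,\cdot,x):x\}$. The range of $u$ is therefore
$$D=\{U(p,\alpha):p\text{ an action law},\ \alpha^{a,o}\in\Gamma\}.$$
This set is convex. Indeed, $cU(p,\alpha)+(1-c)U(p',\alpha')$ equals $U(p'',\alpha'')$, where $p''=cp+(1-c)p'$ and each $\alpha''^{a,o}$ is a convex combination of $\alpha^{a,o}$ and $\alpha'^{a,o}$.

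For each $u\in D$ choose a probe $\chi_u$ with $u(\chi_u)=u$, and put $f(u)=F(h,s,\chi_u)$. For any probe χ, some model satisfies (B.2) for both χ and $\chi_{u(\chi)}$, since $2d\gamma<1$. Thus $|f(u(\chi))-F(h,s,\chi)|\le8\xi$.

Apply Lemma 5.2 with tolerance $4\xi$ and failure probability $d\gamma$. Put $\zeta=65K\Lambda\xi$, and note that $K\Lambda\ge8$. Except with probability $44B(d+2)d\gamma\le1/(4HS)$,
$$\sigma^\theta_{h,s}(u(x))\le F(h,s,x)+\zeta\quad\text{for every policy }x\text{ from step }h.\tag{B.3}$$

**Step 3: all states.** With probability at least $3/4$, (B.3) holds at every $(h,s)$. For such θ, backward induction using (3.1) and (3.2) gives
$$g_\theta(h,s,x)\le F(h,s,x)+(H-h+1)\zeta\quad\text{for all }h,s,x.$$
In particular, $v^\star_\theta\le\sup_xF(1,s_1,x)+H\zeta$.

**Step 4: a common policy.** The function $F$ is bounded, so choose $x^\circ$ with $F(1,s_1,x^\circ)$ within ξ of this supremum. With probability at least $3/4-\gamma\ge1/2$, the model θ satisfies Step 3 and agrees on $(1,s_1,x^\circ)$. Then
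$$\mathrm{Gap}_\theta(x^\circ)\le H\zeta+2\xi\le66HK\Lambda\xi\le\varepsilon/2.\qquad∎$$

### B.2 Proof of Theorem 4.1

**(a)** Every iteration deletes at least a γ fraction of $V$, whatever is measured. Since $Me^{-\gamma T}<1$, there are at most $T$ iterations. The total of $Tn_0$ episodes is the stated bound.

During a measurement of $q$, each payoff lies in $[0,1]$ and has conditional mean in $[g(q),g(q)+\kappa]$. By the Azuma–Hoeffding inequality, the average payoff is within $\xi/4$ of the average conditional mean, except with probability $2e^{-n_0\xi^2/8}\le\delta/T$. So with probability at least $1-\delta$, every measurement is within $\xi/2$ of the true value. Work on this event.

Let $\theta^\circ$ be the library game that matches the truth within $\xi/2$. No split deletes it. It is therefore eventually served by a candidate $x^\circ$, whose true gap is at most $\varepsilon/2+\xi$. The returned candidate has true security level at least $g(x^\circ)-\xi$. Its gap is at most $\varepsilon/2+2\xi\le\varepsilon$.

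**(b)** A game is specified by at most $HSBd$ numbers in $[0,1]$. Partition this cube into boxes of side at most $\xi/(2HK)$. Choose one game from every box that contains one.

For two games in the same box and continuation values in $[0,1]$, the forms $\langle k_{h,s,b},U(p,\alpha)\rangle$ differ by at most $(1+OS)\xi/(2HK)\le\xi/(2H)$. By (3.1), (3.2) and induction, all their query values differ by at most $\xi/2$. Part (a) applies with $\ln M\le HSBd\ln\lceil2HK/\xi\rceil$, and $K\le3AOS$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 A coupling lemma

**Lemma C.1.** *Let θ be uniform on a finite library. In each game fix an attacker that depends only on the current episode. Let $P_\theta^q$ be the resulting law of the log under announcement $q$. Suppose that:*

1. *there are reference laws $P_0^q$ with $\mathbb E_\theta\,\mathrm{TV}(P_\theta^q,P_0^q)\le\eta$ for every $q$;*
2. *each possible output is correct for at most $1/6$ of the library.*

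*Then a learner that succeeds within $N$ episodes with probability at least $2/3$ in every game has $N\ge1/(2\eta)$.*

*Proof.* Couple the run under θ with the run under the reference laws, one episode at a time. They separate with probability at most $\mathbb E_0\sum_{i\le N}\mathrm{TV}(P_\theta^{q_i},P_0^{q_i})$. The reference run does not depend on θ, so this averages to at most $N\eta$. Its output is correct with probability at most $1/6$. Hence $2/3\le1/6+N\eta$. ∎

### C.2 Proof of Theorem 4.2

Use the games of Section 6. The last step has $2|J|+1=8Lm+1$ states, and earlier steps have fewer. The other dimensions are immediate.

For a set $W\subseteq J$ with $|W|\le|J|/2$, let $W_i$ be its part at position $i$. The inequality of arithmetic and geometric means gives
$$\Pr_\theta\{\theta\subseteq W\}=\prod_{i=1}^m\frac{|W_i|}{4L}\le2^{-m}.\tag{C.1}$$

**Best responses.** Fix any announcement and the defender's history, including signals, before step $m+2$. After this step, signal $\ell\in[L]$ is drawn with some probability $\lambda_\ell$, and the final action then has some law $y^\ell$. Put
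$$e_j=\sum_\ell\lambda_\ell(y_j^\ell-t)_+,\qquad W=\{j:e_j>0\}.$$
Each $y^\ell$ exceeds $t$ at fewer than $2m$ targets. Hence $|W|<2mL=|J|/2$.

At the last step let the attacker best-respond with a fixed tie-break that does not depend on θ. The continuation value of attack target $j$ is then $1-t-e_j$. A mixture of hidden moves with mean vector $z$ has value
$$1-t-\frac1{|J|}\sum_je_j+\frac1{|J|}\langle z,e\rangle.\tag{C.2}$$

Let $\bar z$ be uniform on $J\setminus W$. If $\theta\not\subseteq W$, choose $(i,\theta_i)\notin W$. This target has $\bar z$-mass at least $1/|J|$, so
$$\bar z=\tfrac1{|J|}\delta_{(i,\theta_i)}+\big(1-\tfrac1{|J|}\big)z'$$
for some probability vector $z'$. Playing $(i,j')$ with $j'\sim z'$ realizes $\bar z$. Since $\langle\bar z,e\rangle=0$, this is an exact best response. If $\theta\subseteq W$, let the attacker use any best response.

Define the reference process by always using $\bar z$. It does not depend on θ, and neither does any other transition or reward. The hidden move itself is not logged. The two logs, including all states, can therefore be coupled to coincide unless $\theta\subseteq W$. This holds from every reset. By (C.1), condition 1 of Lemma C.1 holds with $\eta=2^{-m}$.

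**Near-optimal policies.** Consider an ordinary policy. Given its word $w$, let $y$ be its final action law, so that $e_j=(y_j-t)_+$. Some $e_j$ is zero, and thus
$$\min_z\langle z,e\rangle=|J|^{-1}\min_{j\in\theta}e_j.$$
Averaging the two branches and using (C.2),
$$g_\theta(x)=\tfrac12\,\mathbb E_w\Big[\Phi(w,y)+|J|^{-2}\min_{j\in\theta}e_j\Big],$$
where
$$\Phi(w,y)=\frac1m\sum_{j\in w}\min\{y_j,1/m\}+1-t-\frac1{|J|}\sum_je_j.$$

Since $1/m>1/|J|$, the terms involving any $j\in w$ are maximized at $y_j=1/m$. Those involving $j\notin w$ are maximized at $y_j=0$. So Φ is at most a constant $\Phi_0$ independent of $w$, with equality when $y$ is uniform on $w$.

Also, $\min_{j\in\theta}e_j\le t$, with equality when $y$ is uniform on θ. This minimum is zero unless $\theta\subseteq W$. Since $t/(2|J|^2)=2\varepsilon$,
$$v_\theta^\star=\Phi_0/2+2\varepsilon,\qquad g_\theta(x)\le\Phi_0/2+2\varepsilon\Pr_w\{\theta\subseteq W\}.$$

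An ε-maximin policy therefore has $\Pr_w\{\theta\subseteq W\}\ge1/2$. The law of $W$ under a fixed policy does not depend on θ. By (C.1) and Markov's inequality, that policy is ε-maximin for at most a fraction $2^{1-m}\le1/8$ of the library. Lemma C.1 gives $N\ge2^{m-1}$.

Finally, consider the policy that spells θ and then plays uniformly on θ. Its security level is $\Phi_0/2+2\varepsilon$ in game θ and $\Phi_0/2$ in every other game. ∎

### C.3 Proof of Proposition 4.4

A *forgery round* begins with the branch and spelling stages of Section 6, for a given word length and alphabet. One target is then shown to the defender. In the check branch it is the stored target. In the attack branch it is drawn from a law selected by the attacker. Finally the defender guesses the branch. If the attacker's law is uniform on the spelled word, the guess is right with probability exactly $1/2$.

**(a)** Play one forgery round with binary words of length $m$, paying 1 for a right guess. The attacker's actions are the $2^m$ words. Action $b$ shows a uniform target of $b$, except that in game θ action θ behaves like the complementary word.

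For the reference process, remove the exception and let the attacker play the first optimal word. Game θ offers a subset of the reference transition laws, with the same continuation values. So the reference action is also a best response in game θ, with the same effect, unless it equals θ. Hence $\eta=2^{-m}$, even with all four features.

Spelling θ and guessing "check" exactly on the targets of θ secures $1/2+1/(2m)$. Any other word can be copied by the attacker, so $g_\theta(x)\le1/2+\Pr\{w=\theta\}/2$. A gap of at most $1/(4m)$ thus requires $\Pr\{w=\theta\}\ge1/(2m)$. One policy meets this for at most $2m\le2^m/6$ games. Lemma C.1 gives $N\ge B/2$.

**(b)** Let $\theta\in\{0,1\}^m$. At step 1 the attacker has two actions, after which the defender observes a uniform $i\in[m]$. Action 1 leads to a state paying $1/4$. Action 2 leads to state $\theta_i$, where the defender names a bit and earns 1 if it differs from the state. Thus $g_\theta(x)=\min\{1/4,c_\theta(x)\}$, where $c_\theta(x)$ is the expected payoff after action 2.

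For any announcement at step 1, with or without disclosure, $c_\theta$ is an average of $m$ independent $[0,1]$ variables of mean $1/2$ when θ is uniform. By Hoeffding's inequality, $\Pr_\theta\{c_\theta<1/4\}\le e^{-m/8}$. Resets to step 2 reveal nothing about θ. Taking action 1 as the reference gives $\eta=e^{-m/8}$.

Suppose an estimate $\hat g$ is accurate for some θ. The policy $x$ that names $\theta_i$ has $g_\theta(x)=0$, so $\hat g(x)\le1/10$. Every $\theta'$ for which $\hat g$ is accurate then has $c_{\theta'}(x)\le1/5$. These form a fraction at most $e^{-m/8}\le1/6$ of the library. Lemma C.1 applies. ∎

## D PROOF OF THE PROTOCOL CHARACTERIZATION

Adding features preserves efficiency. A set containing none of the three pairs in Theorem 4.3 is contained in one of

- {resets, state audit},
- {disclosure, action audit},
- {disclosure, state audit}.

So six cases suffice. Theorem 4.1 shows that resets with disclosure are efficient. Theorem 4.2 with $L=1$ shows that resets with state audit are not. We treat the other four.

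### D.1 Resets and action audit are efficient

Use the grid of Appendix B.2 and only ordinary queries $q=(h,s,x)$. Let $Q_\theta(q,b)$ be the term for action $b$ in the minimum (3.1). An *answer* is now a pair $(y,b)$. A model agrees with it if both $g_\theta(q)$ and $Q_\theta(q,b)$ are within ξ of $y$. Define splitting and deletion in Algorithm 1 with this notion of agreement.

A measurement returns the average payoff and the attacker's first action in its first episode. By Markov's inequality, that action has $Q(q,b)>g(q)+\xi/4$ with probability at most $4\kappa/\xi$. Take $\delta=0.1$ and $\kappa\le\xi/(40T)$. With probability at least $0.8$, every measured average is then within $\xi/2$ of both $g(q)$ and $Q(q,b)$. The grid also approximates $Q$ within $\xi/2$, so no split deletes $\theta^\circ$.

It remains to prove (B.3) when no query splits $V$. Let $(F(q),b(q))$ be consensus answers. Fix $(h,s)$, write $b(x)=b(h,s,x)$, and define $u(x)$ as before. Say that θ *fits* $x$ if it agrees on $(h,s,x)$ and on all $(h+1,s',x^{a,o})$. This fails with probability at most $d\gamma$. When it holds,
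$$|\langle k^\theta_{h,s,b(x)},u(x)\rangle-F(h,s,x)|\le2\xi.$$

For each $b$, choose from the bounded set $\{u(x):b(x)=b\}$ a basis $u(x_1),\dots,u(x_r)$ of its span whose volume is at least half the supremum. By Cramer's rule, every vector in the set has coefficients of absolute value at most 2 in this basis.

Suppose θ fits $x_1,\dots,x_r$, and let $b(x)=b$. Since $(d+1)d\gamma<1$, some $\theta'$ fits $x$ as well as $x_1,\dots,x_r$. The forms of θ and $\theta'$ for action $b$ differ by at most $4\xi$ on each basis vector. Hence
$$\sigma^\theta_{h,s}(u(x))\le\langle k^\theta_{h,s,b},u(x)\rangle\le F(h,s,x)+(8d+2)\xi\le F(h,s,x)+\zeta.$$
A model fails to fit the bases for all $b$ with probability at most $Bd^2\gamma\le1/(4HS)$. This is (B.3), and the rest of Appendix B is unchanged.

### D.2 State audit and action audit are efficient

For a tuple $c=(h,s,a,b)$, let $n_c$ count its earlier visits. Put
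$$C_0=2\ln(10\cdot2^{OS}HSABN),\qquad\rho(0)=2,\qquad\rho(n)=\sqrt{C_0/n}.$$
Keep the games that, at every visited $c$, have the observed reward and a kernel within $\ell_1$ distance $\rho(n_c)$ of the empirical kernel. Apply Hoeffding's inequality to each set of outcomes, each $c$ and each count. A union bound shows that the true game is always kept, with probability at least $0.9$.

In episode $i$, announce a maximin policy $x_i$ of a kept game of largest value, or any policy if none is kept. Suppose the true game is kept. The attacker's strategy then gives the defender at least $v^\star$ in the chosen game, and at most $g(x_i)+\kappa$ in the true game. Coupling the two plays yields
$$\mathrm{Gap}(x_i)\le\kappa+\mathbb E\Big[\sum_h\rho(n_{c_h})\ \Big|\ \text{past}\Big],$$
where $c_h$ are the tuples visited in the true game.

Summed over $N$ episodes, the radii total at most $2HSAB+2H\sqrt{C_0SABN}$. For polynomial $N$ and $\kappa\le1/N$, the average gap times the indicator of the coverage event thus has expectation at most $\varepsilon/5$.

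Return the secret uniform mixture of the $x_i$. Its gap is at most their average gap. By Markov's inequality the failure probability is at most $0.1+0.2<1/3$.

### D.3 Disclosure and action audit are not efficient

Let the attacker have one action, and give the defender two actions and no observations. A hidden bit records whether the defender's actions so far match $\theta\in\{0,1\}^H$. The final reward is 1 on a complete match, and all other rewards are zero.

The reference process with zero reward has $\eta=2^{-H}$. A policy is $1/2$-maximin for at most two words. For $H\ge4$, Lemma C.1 gives $N\ge2^{H-1}$.

### D.4 Disclosure and state audit are not efficient

Let $n\ge9$. Play $n$ forgery rounds with words of length $n^2$ over $6n$ letters. The state records whether all guesses so far are right, and the payoff is 1 if all $n$ are.

In game θ, the attacker may use any law on $J=[n^2]\times[6n]$ that gives θ mass at most $1/n$. This polytope has at most $|J|^2$ vertices, which we take as its actions. All dimensions are polynomial in $n$.

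If the defender spells θ and guesses "check" exactly on its targets, it errs with probability at most $1/(2n)$ per round. Hence $v_\theta^\star\ge1/2$.

Call a word *close* to θ if they agree in more than $n$ positions. For a fixed word and uniform θ, this has probability at most
$$\binom{n^2}n(6n)^{-n}\le(e/6)^n\le2^{-n}.$$
If the spelled word is not close, the uniform law on it is available to the attacker.

In the reference process the attacker always uses that uniform law, and the expected payoff is $2^{-n}$. For an announcement $q$, let $\pi_\theta(q)$ be the reference probability that some spelled word is close to θ. Then $\mathbb E_\theta\pi_\theta(q)\le n2^{-n}$. In game θ, imitating the reference process for as long as possible holds the payoff to at most $2^{-n}+\pi_\theta(q)$.

Let the attacker imitate if $\pi_\theta(q)\le2^{-n/2}$, and best-respond otherwise. Payoffs are nonnegative, so this attacker is $2^{1-n/2}$-myopic. In both cases $\mathrm{TV}(P_\theta^q,P_0^q)\le2^{n/2}\pi_\theta(q)$. Thus $\eta=n2^{-n/2}$.

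A $1/4$-maximin policy $x$ has $g_\theta(x)\ge1/4$, and hence $\pi_\theta(x)\ge1/8$. By Markov's inequality this holds for at most a fraction $8n2^{-n}\le1/6$ of the library. Lemma C.1 gives $N\ge2^{n/2}/(2n)$. For large $n$, this exceeds any given polynomial while the attacker's slack is below its reciprocal. ∎
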